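\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\ghi}{\overline{\gamma}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{Minimax Rates for Bivariate Failure Time Data with Competing Risks: Weibull Cause-specific Hazards and Non-parametric Frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} In bivariate frailty models with competing risks, Weibull baseline hazards are identifiable when the frailties have unit means and an otherwise arbitrary distribution. We ask how far this can be strengthened to a rate of estimation from $n$ pairs. With $L\ge2$ causes and correlated cause-specific frailty, the minimax risk for each baseline parameter, over a compact box of parameter values, is $n^{-1/2}\exp\{\Theta((\log n)^{1-1/L})\}$. The lower bound holds even if all frailties lie in an arbitrarily short fixed interval around one. The upper bound requires moments of at most log-normal growth. Near a fixed vector of algebraic shapes spanning a space of dimension $r\ge2$ over the rationals, the exponent $1-1/L$ becomes $1-1/r+o(1)$. For bounded shared, correlated or shared cause-specific frailty, in contrast, the shapes can be estimated at the parametric rate up to a power of $\log n$.

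\section{Introduction}

Ghosh, Dewanji and Das (2024b) studied bivariate failure times with competing risks under parametric baseline cause-specific hazards and four kinds of non-parametric frailty: (1) shared, (2) correlated, (3) shared cause-specific and (4) correlated cause-specific. Extending an argument of Heckman and Singer (1984), they showed that unit frailty means make the baseline parameters identifiable in all four models. The argument lets time tend to zero and is the same in each case. It leaves open how accurately the parameters can be recovered, and whether the frailty structure or the number of causes matters.

For a single cause, Weibull mixtures are known not to admit estimation at the rate $n^{-1/2}$ (Hahn, 1994; Ishwaran, 1996a, 1999), and Ishwaran (1996b) found optimal rates under a moment constraint. If a scalar frailty is bounded, however, the loss is at most a power of $\log n$ (see Section 2). In this paper we prove that correlated cause-specific frailty produces a loss larger than every power of $\log n$, however tightly the frailties are bounded, and we find the exact order of its logarithm.

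An observation is $(T_1,T_2,J_1,J_2)$, where individual $k$ fails at time $T_k$ from cause $J_k\in\{1,\dots,L\}$, and $L\ge2$. Given the frailties $\epsilon^{(k)}_j$, the two individuals are independent, with cause-specific hazards
\begin{equation}\label{model}
\epsilon^{(k)}_j h^{(k)}_j(t),\qquad\text{where}\qquad H^{(k)}_j(t)=\int_0^t h^{(k)}_j(u)\,du=\alpha^{(k)}_j t^{\gamma^{(k)}_j}.
\end{equation}
The vector $\xi$ of all shapes $\gamma^{(k)}_j$ and scales $\alpha^{(k)}_j$ lies in $\Xi$, a product of $4L$ non-degenerate compact intervals of $(0,\infty)$. Let $\glo$ and $\ghi$ be the smallest and largest shapes allowed by $\Xi$. The joint law $G$ of the frailties lies in a class $\G$. Throughout, every frailty has mean one.

\begin{definition}
For a coordinate $\theta$ of $\xi$ and a set $\Xi'\subset\Xi$, the minimax risk is
$$R_n(\theta;\Xi',\G)=\inf_{\hat\theta}\ \sup_{\xi\in\Xi',\,G\in\G}\E_{\xi,G}|\hat\theta-\theta|,$$
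where $\hat\theta$ ranges over all estimators based on $n$ independent pairs.
\end{definition}

Our main result, Theorem \ref{global}, implies that for the class $\G$ of all unit-mean laws on $[1-b,1+b]^{2L}$, with any fixed $0<b<1$,
$$n^{-1/2}e^{c(\log n)^{1-1/L}}\le R_n(\theta;\Xi,\G)\le n^{-1/2}e^{C(\log n)^{1-1/L}}$$
for large $n$. The exponent has the following origin. Near zero, a sub-distribution function expands in the powers $t^{\gamma_j+m\cdot\gamma}$, $m\in\mathbb N_0^L$. The leading term identifies the parameters, and the other terms have unknown coefficients. For typical shapes about $N^L$ exponents lie below $N$. We show that they can imitate the leading term to accuracy $e^{-cN^{L-1}}$ with coefficients at most $e^{CN^L}$. A perturbation of size about $n^{-1/2}$ therefore allows $N^L$ to be of order $\log n$. The main difficulty is that one change of $G$ has to fit all $L$ causes at once.

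We write $\|x\|=\max_j|x_j|$, $|x|=\sum_j|x_j|$ and $x^m=\prod_jx_j^{m_j}$. When one individual is fixed we drop the index $k$ and write $\gamma$, $\epsilon$ and $H(t)$ for vectors in $\mathbb R^L$. That individual's sub-distribution functions are
\begin{equation}\label{sub}
F_j(t)=\int_0^t h_j(u)\,\E\big[\epsilon_je^{-\epsilon\cdot H(u)}\big]\,du .
\end{equation}
The positive constants $c,C$ may change from line to line. They depend only on $L$, $\Xi$, $\G$ and, in local statements, the centre of the neighbourhood. Statements involving $n$ are for all sufficiently large $n$.

All upper bounds use the minimum distance estimator. Let $F_{j_1j_2}(t_1,t_2)=\Pr[T_k\le t_k,\ J_k=j_k,\ k=1,2]$. For two models $(\xi,G)$ and $(\tilde\xi,\tilde G)$ put
$$\Delta=\max_{j_1,j_2}\ \sup_{t_1,t_2}\,|F_{j_1j_2}(t_1,t_2)-\tilde F_{j_1j_2}(t_1,t_2)|,$$
so that $|F_j-\tilde F_j|\le L\Delta$. These functions are continuous on $[0,\infty]^2$, so $\Xi\times\G$ contains a $\Delta$-dense sequence. Let $(\hat\xi,\hat G)$ be its first member whose distance from the empirical sub-distribution functions is within $1/n$ of the infimum. The empirical functions have mean squared uniform error at most $C/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By the triangle inequality, the distance $\hat\Delta$ between the fitted and the true model satisfies
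\begin{equation}\label{md}
\sup_{\xi,G}\E_{\xi,G}\hat\Delta^2\le C/n .
\end{equation}

Sections 2 and 3 give short upper bounds for the first three frailty types, for comparison. Section 4 contains the main results. Section 5 has concluding remarks.

\section{Non-parametric shared and correlated frailty models}

In the correlated frailty model $\epsilon^{(k)}_j=\epsilon^{(k)}$ for every $j$. The shared model is the special case $\epsilon^{(1)}=\epsilon^{(2)}$.

\begin{theorem}\label{scalar}
Suppose that $\epsilon^{(k)}_j=\epsilon^{(k)}\le B$ under every $G\in\G$. Then $R_n(\theta;\Xi,\G)\le n^{-1/2}(\log n)^C$ for every coordinate $\theta$.
\end{theorem}

\begin{proof}
Fix an individual and two models. Let $\delta$ be the largest difference between the corresponding parameters of this individual. Let it occur at cause $j$, and label the models so that $\gamma_j\le\tilde\gamma_j$. Put $\phi(s)=\E e^{-s\epsilon^{(k)}}$, $g=\phi-\tilde\phi$, $N=\lceil\log n\rceil$ and $D=\delta+\Delta+1/n$.

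The survival functions $\phi(|H|)$ and $\tilde\phi(|\tilde H|)$ differ by at most $L^2\Delta$, and $\tilde\phi$ is $1$-Lipschitz. Hence $|g|\le CD$ on $[0,|H(1)|]$. Since $|g^{(i)}(0)|\le B^i$, the Taylor polynomial of degree $N$ approximates $g$, with two derivatives, to within $1/n$ on this interval. Markov's polynomial inequality, applied twice, gives $|g''|\le CN^4D$. As $g'(0)=0$, we get $|g'(s)|\le CN^4Ds$.

Now $F_j(t)=H_j(t)+\int_0^th_j\,\chi(|H|)$, where $\chi=-\phi'-1$ is $B$-Lipschitz and $\chi(0)=0$. For $u\le1$,
\begin{align*}
\big|h_j\chi(|H|)-\tilde h_j\tilde\chi(|\tilde H|)\big|&\le h_j|g'(|H|)|+Bh_j|H-\tilde H|+B|h_j-\tilde h_j|\,|\tilde H|\\
&\le CN^4D\,u^{\gamma_j+\glo-1}(1+|\log u|).
\end{align*}
With $\tau=N^{-5/\glo}$ it follows that
$$|H_j(t)-\tilde H_j(t)|\le L\Delta+CD\tau^{\gamma_j}(\log N)/N\qquad(t\le\tau).$$
On the other hand, $\log(\tilde H_j/H_j)=\log(\tilde\alpha_j/\alpha_j)+(\tilde\gamma_j-\gamma_j)\log t$ has modulus at least $c\delta/\log N$ at $t=\tau$ or at $t=\tau/e$. At that point $|H_j-\tilde H_j|\ge c\delta\tau^{\gamma_j}/\log N$. The two bounds give $\delta\le N^C(\Delta+1/n)$, and (\ref{md}) completes the proof.
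\end{proof}

\section{Non-parametric shared cause-specific frailty model}

Here $\epsilon^{(1)}_j=\epsilon^{(2)}_j=\epsilon_j$. The frailty cancels from a ratio of observable functions, a device from the identification of multiple-spell models (Honor\'e, 1993; Abbring and van den Berg, 2003). We record its quantitative form.

\begin{theorem}\label{shared}
Suppose that $\epsilon^{(1)}_j=\epsilon^{(2)}_j=\epsilon_j$ and $\E\epsilon_j^2\le B$, for all $j$ and all $G\in\G$. Then $R_n(\theta;\Xi,\G)\le Cn^{-1/2}$ for every shape parameter $\theta$.
\end{theorem}

\begin{proof}
Fix $j$ and put
$$a_k(t_1,t_2)=h^{(k)}_j(t_k)\,\E\big[\epsilon_je^{-\epsilon\cdot(H^{(1)}(t_1)+H^{(2)}(t_2))}\big].$$
Jensen's inequality for the probability measure $\epsilon_j\,dG$ gives $a_2\ge c$ on $I=[1/2,1]^2$. We have $\int_0^{t_1}a_1(u,t_2)\,du=\Pr[T_1\le t_1,J_1=j,T_2>t_2]$, and symmetrically for $a_2$. Integration by parts therefore gives $|\int_Iw(a_k-\tilde a_k)|\le C\|w\|_{C^1}\Delta$ for smooth $w$.

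Let $\rho=a_1/a_2=h_j^{(1)}(t_1)/h_j^{(2)}(t_2)$, and take $w=\log(\rho/\tilde\rho)=v_0+v_1\log t_1-v_2\log t_2$. Here $v_k=\gamma^{(k)}_j-\tilde\gamma^{(k)}_j$ for $k=1,2$. Then
$$c\|v\|^2\le\int_Iw(\rho-\tilde\rho)a_2=\int_Iw\big[(a_1-\tilde a_1)-\tilde\rho(a_2-\tilde a_2)\big]\le C\|v\|\Delta .$$
Thus $\|v\|\le C\Delta$, and (\ref{md}) applies.
\end{proof}

\section{Non-parametric correlated cause-specific frailty model}

Now all $2L$ frailties may differ. Let $\G_A$ be the class of unit-mean laws with $\E(\epsilon^{(k)}_j)^i\le e^{Ai^2}$ for all $j,k$ and all integers $i\ge1$. Every unit-mean law with bounded, Gamma or log-normal marginals belongs to some $\G_A$.

Let $G_0$ be a unit-mean law with compact support in $(0,\infty)^{2L}$, and let $0<b<1$. Let $\mathcal B(G_0,b)$ consist of the unit-mean laws of vectors $(\epsilon^{(k)}_jZ^{(k)}_j)$, where $\epsilon\sim G_0$, $|Z^{(k)}_j-1|\le b$, and $Z$ may depend on $\epsilon$. When $G_0$ is the point mass at $(1,\dots,1)$, this is the class of all unit-mean laws on $[1-b,1+b]^{2L}$.

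\begin{definition}
A class $\G$ is full if $\mathcal B(G_0,b)\subset\G\subset\G_A$ for some $G_0$, $b$ and $A$.
\end{definition}

\begin{theorem}\label{global}
Let $L\ge2$ and let $\G$ be full. For every shape or scale parameter $\theta$,
$$n^{-1/2}\exp\{c(\log n)^{1-1/L}\}\le R_n(\theta;\Xi,\G)\le n^{-1/2}\exp\{C(\log n)^{1-1/L}\}.$$
\end{theorem}

The rate near a given parameter value depends on the rational relations among the shapes.

\begin{definition}
The rank $r$ of $\gamma\in(0,\infty)^L$ is the dimension of the span of its coordinates over $\mathbb Q$. We call $\gamma$ Diophantine if some $r$ of its coordinates form a vector $\beta$ with the following property: for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $|m\cdot\beta|\ge c_\varepsilon\|m\|^{1-r-\varepsilon}$ for all non-zero $m\in\mathbb Z^r$.
\end{definition}

By the Borel--Cantelli lemma, almost every positive vector in an $r$-dimensional rational subspace of $\mathbb R^L$ is Diophantine of rank $r$. Schmidt (1970) proved the inequality in the definition for all real algebraic $\beta_1,\dots,\beta_r$ that are linearly independent over $\mathbb Q$. Hence every vector of algebraic shapes is Diophantine.

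\begin{theorem}\label{local}
Let $\G$ be full, let $\xi_0$ be an interior point of $\Xi$, and let $\Xi_n=\{\xi\in\Xi:\|\xi-\xi_0\|\le n^{-1/3}\}$. Let $\theta$ be any parameter of an individual whose shape vector $\gamma_0$ at $\xi_0$ has rank $r$.
\begin{itemize}
\item[(i)] If $r\ge2$ and $\gamma_0$ is Diophantine, then $R_n(\theta;\Xi_n,\G)=n^{-1/2}\exp\{(\log n)^{1-1/r+o(1)}\}$.
\item[(ii)] If $r=1$ and the frailties are bounded uniformly over $\G$, then $R_n(\theta;\Xi_n,\G)\le n^{-1/2}(\log n)^C$.
\end{itemize}
The upper bounds are attained by $\hat\xi$, which does not use $\xi_0$ or $r$.
\end{theorem}

For example, with bounded frailties the loss relative to $n^{-1/2}$ is at most a power of $\log n$ at the shapes $(1,2,3)$. It is $\exp\{(\log n)^{1/2+o(1)}\}$ at $(1,\sqrt2,3)$, and $\exp\{(\log n)^{2/3+o(1)}\}$ at $(1,\sqrt2,\sqrt3)$. In the rest of this section one individual is fixed.

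\subsection{Upper bounds}

We remove the higher terms of (\ref{sub}) with a Blaschke product, as in classical proofs of the M\"untz--Sz\'asz theorem (see Borwein and Erd\'elyi, 1995, Chapter 4).

\begin{lemma}\label{inverse}
Fix a cause $j$ and two models with $\gamma_j\le\tilde\gamma_j$. Let $\mu_i$ bound the $i$th moments of all frailties in both. Suppose that the integer $N\ge2$ and the numbers $M\ge0$ and $0<\tau\le1$ satisfy
\begin{equation}\label{band}
\mu_{i+1}\max\{|H(\tau)|,|\tilde H(\tau)|\}^i\le e^{-iM}\qquad(1\le i\le N).
\end{equation}
Let $\mathcal E\subset(\gamma_j,\infty)$ be a finite set that comes within $\varrho$ of each of the numbers $\gamma_j+m\cdot\gamma$ and $\tilde\gamma_j+m\cdot\tilde\gamma$, for $m\in\mathbb N_0^L$ with $0<|m|<N$. Then
$$|\gamma_j-\tilde\gamma_j|+|\alpha_j-\tilde\alpha_j|\le C\tau^{-C}\exp\Big(C\sum_{\lambda\in\mathcal E}\frac1{\lambda-\gamma_j}\Big)\big(\Delta+e^{-NM}+\varrho^2\big).$$
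\end{lemma}

\begin{proof}
H\"older's inequality gives $\E(\epsilon_j\epsilon^m)\le\mu_{|m|+1}$. Expanding the exponential in (\ref{sub}) to order $N-1$ and using (\ref{band}), we get, uniformly for $0\le v\le1$,
$$F_j(\tau v)=\alpha_j\tau^{\gamma_j}v^{\gamma_j}+\sum_{0<|m|<N}c_mv^{\gamma_j+m\cdot\gamma}+O(e^{-NM}).$$
Here $|c_m|\le H_j(\tau)\mu_{|m|+1}H(\tau)^m/m!$, so $\sum|c_m|\le C$. The same holds for $\tilde F_j$. Put
$$\Phi(z)=\prod_{\lambda\in\mathcal E}\Big(\frac{z-\lambda}{z+\lambda+1}\Big)^2,\qquad W_0(z)=\frac{\Phi(z)}{z+1},\qquad W_1(z)=W_0(z)\,\frac{z-\tilde\gamma_j}{z+\tilde\gamma_j+1}.$$
Both $W_i$ belong to the Hardy space $H^2$ of $\re z>-1/2$ and have modulus $1/|z+1|$ on its boundary. By the Paley--Wiener theorem, $W_i(z)=\int_0^1w_i(v)v^z\,dv$ with $\|w_i\|_{L^2(0,1)}=1$. Also $|W_i(z)|\le\varrho^2$ whenever $z>0$ is within $\varrho$ of $\mathcal E$. Integrating $F_j(\tau v)-\tilde F_j(\tau v)$ against $w_i$ gives
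$$|\alpha_j\tau^{\gamma_j}W_i(\gamma_j)-\tilde\alpha_j\tau^{\tilde\gamma_j}W_i(\tilde\gamma_j)|\le CY,\qquad Y=\Delta+e^{-NM}+\varrho^2 .$$
Let $X=\tau^{-\gamma_j}/\Phi(\gamma_j)\ge1$. The case $i=1$ gives $|\gamma_j-\tilde\gamma_j|\le CXY$. The function $\tau^zW_0(z)$ is $C$-Lipschitz on $[\glo,\ghi]$, so the case $i=0$ then gives $|\alpha_j-\tilde\alpha_j|\le CX^2Y$. Finally,
$$-\log\Phi(\gamma_j)=2\sum_{\lambda\in\mathcal E}\log\Big(1+\frac{2\gamma_j+1}{\lambda-\gamma_j}\Big)\le C\sum_{\lambda\in\mathcal E}\frac1{\lambda-\gamma_j}.$$
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{global} and \ref{local}]
Apply Lemma \ref{inverse} to the true and the fitted model. For $r\ge2$ take
$$N=\lceil(\log n)^{1/r}\rceil,\qquad M=N^{r-1},\qquad\tau=e^{-CM}.$$
Then $e^{-NM}\le1/n$. In $\G_A$ we may take $\mu_{i+1}\le e^{4AiN}\le e^{4AiM}$ for $1\le i\le N$, so (\ref{band}) holds if $C$ is large.

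For Theorem \ref{global}, use $r=L$, let $\mathcal E$ be the set of all the exponents in the lemma, and let $\varrho=0$. The sum over $\mathcal E$ is at most $C\sum_{0<|m|<N}1/|m|\le CN^{L-1}$. By (\ref{md}),
\begin{equation}\label{mse}
\sup_{\xi,G}\E\|\hat\xi-\xi\|^2\le n^{-1}\exp\{C(\log n)^{1-1/L}\}.
\end{equation}

For Theorem \ref{local}, let $\xi\in\Xi_n$ and $\sigma=\max\{\|\gamma-\gamma_0\|,\|\hat\gamma-\gamma_0\|\}$. By (\ref{mse}), $\E\sigma^2\le Cn^{-2/3}$. If $\sigma>\glo/2$, then trivially $|\hat\theta-\theta|\le C\sigma^2$. Otherwise take $\mathcal E=\{\gamma_{0j}+m\cdot\gamma_0:0<|m|<N\}$, without multiplicities, and $\varrho=N\sigma$. Each such point exceeds $\min(\gamma_j,\hat\gamma_j)$ by at least $m\cdot\gamma_0/2$.

The coordinates of $\gamma_0$ are integer combinations of $r$ fixed numbers. Hence $m\cdot\gamma_0$ takes at most $Cy^r$ distinct values in $(0,y]$ as $m$ ranges over $\mathbb N_0^L$. Summing over dyadic ranges, the sum over $\mathcal E$ is at most $CN^{r-1}$ if $r\ge2$, and at most $C\log N$ if $r=1$. For $r\ge2$ we obtain
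$$\E|\hat\theta-\theta|\le e^{CM}(n^{-1/2}+N^2n^{-2/3})\le n^{-1/2}\exp\{C(\log n)^{1-1/r}\}.$$
For $r=1$ and bounded frailties, (\ref{band}) holds with $N=\lceil\log n\rceil$, $M=1$ and a small constant $\tau$. This gives (ii).
\end{proof}

\subsection{Simultaneous approximation for all causes}

Let $2\le r\le L$, $N\in\mathbb N$ and $0<\kappa\le1$. Assume that $\gamma\in[\glo,\ghi]^L$ has $r$ coordinates forming a vector $\beta$ with
\begin{equation}\label{dio}
|m\cdot\beta|\ge\kappa N^{1-r}\qquad\text{for all } m\in\mathbb Z^r\text{ with }0<\|m\|\le N .
\end{equation}
Write
$$M=N^{r-1},\qquad D=N^r/\kappa,\qquad\Lambda=C_1N/\kappa,$$
where $C_1$ is a large constant depending only on $L,\glo,\ghi$. The next lemma is a form of the classical transference principle (Cassels, 1957, Chapter V).

\begin{lemma}\label{net}
For each $j$ and each $\lambda\ge\Lambda/2$ there is $m\in\mathbb N_0^L$ with $m_j\ge1$,
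$$|m\cdot\gamma-\lambda|\le\Lambda/D\qquad\text{and}\qquad\sum_{i\ne j}m_i\le m_j/4 .$$
\end{lemma}

\begin{proof}
The symmetric convex body $\mathcal K=\{x\in\mathbb R^r:\|x\|\le N,\ |x\cdot\beta|\le\kappa N^{1-r}\}$ has volume at least $c\kappa$. By (\ref{dio}), all its successive minima are at least one. By Minkowski's second theorem their product is at most $2^r/\mathrm{vol}(\mathcal K)$. So $(C/\kappa)\mathcal K$ contains $r$ linearly independent integer vectors. Rounding coordinates in this basis shows that $\mathbb R^r=\mathbb Z^r+(C/\kappa)\mathcal K$, with a larger $C$.

Apply this to the point $(y/\beta_1,0,\dots,0)$. There is thus a positive integer $I\le CN/\kappa$ such that every $y\in[0,\ghi]$ admits $m'\in\mathbb Z^L$ with $\|m'\|\le I$ and $|m'\cdot\gamma-y|\le CN^{1-r}$.

Set $m^0_i=I$ for $i\ne j$, and choose the integer $m^0_j$ so that $y=\lambda-m^0\cdot\gamma\in[0,\gamma_j)$. Let $m=m^0+m'$. Then $0\le m_i\le2I$ for $i\ne j$. If $C_1$ is large, then $m_j\ge8LI$ and $|m\cdot\gamma-\lambda|\le C_1N^{1-r}=\Lambda/D$.
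\end{proof}

Let $\mathcal H$ be the Hilbert space of functions $g:(0,1)\to\mathbb R^L$ with norm
$$\|g\|_{\mathcal H}^2=\sum_{j=1}^L\int_0^1g_j(v)^2v^{-\gamma_j-1}\,dv .$$
Let $\mathcal M=\{m\in\mathbb N_0^L:\Lambda/2\le m\cdot\gamma\le2\Lambda\}$, and put $g^m(v)=v^{m\cdot\gamma}(m_1,\dots,m_L)$. This is the vector $(s_j\partial_js^m)_j$ along the curve $s_j=v^{\gamma_j}$.

\begin{lemma}\label{approx}
There is $0<c_1\le1$ such that the following holds for $N\ge C$. If $g=(v^{\gamma_1},0,\dots,0)$ or $g=(v^{\gamma_1}\log v,0,\dots,0)$, there are real numbers $c_m$ with
$$\sum_{m\in\mathcal M}|c_m|\le e^{CD},\qquad\Big\|g-\sum_{m\in\mathcal M}c_mg^m\Big\|_{\mathcal H}\le Ce^{-c_1M}.$$
\end{lemma}

\begin{proof}
Let $d=\lfloor D/300\rfloor\ge1$ and $R=4^d\|g\|_{\mathcal H}$. By duality, the distance from $g$ to the compact convex set $\{\sum c_mg^m:\sum|c_m|\le R\}$ equals
$$\sup_{\|u\|_{\mathcal H}\le1}\Big(\langle u,g\rangle-R\max_{m\in\mathcal M}|\langle u,g^m\rangle|\Big).$$
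The bracket is negative if the maximum exceeds $4^{-d}$. So it suffices to prove $|\langle u,g\rangle|\le Ce^{-c_1M}$ when $\|u\|_{\mathcal H}\le1$ and the maximum is at most $4^{-d}$. Put
$$U_j(z)=\int_0^1u_j(v)v^{z-\gamma_j-1}\,dv .$$
This function is analytic for $\re z>\gamma_j/2$, and $|U_j(z)|\le(2\re z-\gamma_j)^{-1/2}$. Our assumption reads
\begin{equation}\label{small}
|m\cdot U(m\cdot\gamma)|\le4^{-d}\qquad(m\in\mathcal M),
\end{equation}
and $\langle u,g\rangle$ is $U_1(\gamma_1)$ or $U_1'(\gamma_1)$.

\emph{Step 1: every component of $U$ is small near $\Lambda$.} For large $N$, the function $x\mapsto U_j(\Lambda(1+x/8))$ is bounded by one on the disc $|x|\le4$. Its Taylor polynomial $P_j$ of degree $d$ therefore approximates it to within $4^{-d}/3$ on $[-1,1]$. Put $Q_j(x)=(1-x^2)^dP_j(x)$, and choose $j$ and $x_0\in[-1,1]$ that maximize $|Q_j(x_0)|$. Call the maximum $S$. We claim that $S\le3\cdot4^{-d}$.

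If $|x_0|\ge\sqrt3/2$, this follows from $|P_j|\le2$. Otherwise apply Lemma \ref{net} with this $j$ and $\lambda=\Lambda(1+x_0/8)$. It gives $m\in\mathcal M$ with $m\cdot\gamma=\Lambda(1+x_1/8)$ and $|x_1-x_0|\le8/D$. In particular $|x_1|\le0.9$. Bernstein's inequality gives $|Q_j'(x)|\le3dS/\sqrt{1-x^2}\le7dS$ for $|x|\le0.9$. Hence $|Q_j(x_1)|\ge(1-56/300)S\ge3S/4$. Since $\sum_{i\ne j}m_i\le m_j/4$, this and (\ref{small}) give
$$\frac{m_jS}2\le|m\cdot Q(x_1)|\le|m\cdot P(x_1)|\le4^{-d}\Big(1+\frac{|m|}3\Big)\le\frac{17}{12}\,m_j4^{-d},$$
which proves the claim. For $|x|\le1/2$ we have $(1-x^2)^d\ge(3/4)^d$. Therefore
$$|U_i(z)|\le4\cdot3^{-d}\qquad\text{for all $i$ and all }z\in[15\Lambda/16,17\Lambda/16].$$

\emph{Step 2: from $\Lambda$ to $\gamma_1$.} Put $z=2\gamma_1/3+\Lambda\zeta$. Then $|U_1|\le C$ for $\re\zeta\ge0$, and, for large $N$, $|U_1|\le4\cdot3^{-d}$ for $\zeta\in[31/32,1]$. Let $\omega$ be the harmonic measure of this segment in the right half-plane slit along it. This fixed positive harmonic function vanishes on the imaginary axis. By Hopf's lemma, $\omega(\zeta)\ge c\re\zeta$ for $|\zeta|\le1/2$. So $\omega\ge c/\Lambda$ on the circle $|z-\gamma_1|=\gamma_1/6$. The two-constants theorem (Ransford, 1995, Section 4.3) gives
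$$|U_1(z)|\le C^{1-\omega}(4\cdot3^{-d})^{\omega}\le Ce^{-cd/\Lambda}\le Ce^{-c_1M}$$
on that circle. Cauchy's estimates now bound $U_1(\gamma_1)$ and $U_1'(\gamma_1)$.
\end{proof}

\subsection{Lower bounds}

Let $\theta$ be a parameter of the fixed individual. Let $\xi_y$ be obtained from $\xi$ by adding $y$ to $\theta$ if it is a shape, and to $\log\theta$ if it is a scale.

\begin{proposition}\label{two}
Fix $G_0$ and $b$. There is $0<c_0\le1$ such that the following holds for all large $n$. Suppose that $\xi\in\Xi$ and that the shapes of the individual satisfy (\ref{dio}) with
$$D\le c_0\log n,\qquad M\ge(\log\log n)^2 .$$
Put $\delta=n^{-1/2}e^{c_1M/2}$. Then there are $G,\tilde G\in\mathcal B(G_0,b)$ such that the laws of $n$ pairs under $(\xi_\delta,G)$ and $(\xi,\tilde G)$ are at total variation distance at most $1/2$.
\end{proposition}

\begin{proof}
Relabel the causes so that $\theta$ belongs to cause $1$. Write $X\lesssim Y$ for $X\le(\log n)^CY$. Note that $e^{-M}$ is smaller than every negative power of $\log n$. Also $M\le(\log n)^{1-1/L}$, so $\delta=n^{-1/2+o(1)}$. Steps 1--3 treat a single individual with frailties near $\mathbf 1=(1,\dots,1)$. Their bounds are uniform over scales in any fixed compact subset of $(0,\infty)^L$.

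\emph{Step 1: a polynomial that imitates the change of parameter.} Let $\psi(t)=\partial_y\log h_1(t;\xi_y)|_{y=0}$. It equals $1/\gamma_1+\log t$ for a shape and $1$ for a scale. Let $\dot H_1(t)=\int_0^t\psi h_1$. Put $\tau=(\log n)^{2/\glo}$ and $a_j=H_j(\tau)$. Then $1\le a_j\le\bar a:=(\log n)^C$.

Since $\psi(\tau v)$ is affine in $\log v$, with coefficients $\lesssim1$, Lemma \ref{approx} gives numbers $c_m$ with $\sum|c_m|\lesssim e^{CD}$ and
$$\Big\|(v^{\gamma_1}\psi(\tau v),0,\dots,0)-\sum_{m\in\mathcal M}c_mg^m\Big\|_{\mathcal H}\lesssim e^{-c_1M}.$$
They do not depend on the scales. Define
$$p(s)=a_1\sum_{m\in\mathcal M}c_ma^{-m}s^m,\qquad\eta_j(t)=\partial_jp(H(t))-1_{\{j=1\}}\psi(t).$$
For large $n$, every $m\in\mathcal M$ has $|m|\ge2$, so $p(0)=0$ and $\nabla p(0)=0$. At $t=\tau v$ we have $H_j\,\partial_jp(H)=a_1\sum_mc_mg^m_j(v)$. This substitution gives
\begin{equation}\label{eta}
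\sum_j\int_0^\tau\eta_j^2h_j\,dt\lesssim e^{-2c_1M}.
\end{equation}
Put $\eta_0(t)=p(H(t))-\dot H_1(t)=\sum_j\int_0^t\eta_jh_j$. By the Cauchy--Schwarz inequality, $|\eta_0|\lesssim e^{-c_1M}$ on $[0,\tau]$.

\emph{Step 2: two frailty laws.} Let $\rho=e^{-M}$ and $K=\lceil2\Lambda/\glo\rceil$. Then $|m|\le K$ on $\mathcal M$, $KM\le CD$, and $K\rho$ is smaller than every negative power of $\log n$. Put
$$w(s)=\prod_{j=1}^L\Big(\frac{\sinh\rho s_j}{\rho s_j}\Big)^K,\qquad q=pw .$$
In one variable, $\sinh(\rho s)/(\rho s)$ is the Laplace transform of the uniform law on $[-\rho,\rho]$. The function $\sinh(\rho s)/\rho$ is the transform of an odd signed measure on $\{-\rho,\rho\}$ with total variation $1/\rho$. By convolution, $s^mw(s)$ is the transform of an even or odd signed measure $\nu_m$ on $[-K\rho,K\rho]^L$, with total variation at most $\rho^{-K}\le e^{CD}$. Hence
$$q(s)=\int e^{-s\cdot u}\,\nu(du),\qquad\nu=a_1\sum_mc_ma^{-m}\nu_m .$$
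As $q(0)=0$ and $\nabla q(0)=0$, the measure $\nu$ has zero mass and zero first moments. The positive measure $\bar\nu=\bar a\sum_m|c_m||\nu_m|$ is symmetric about zero and dominates $|\nu|$. Its mass satisfies $V\lesssim e^{CD}$, so $V\le n^{1/8}$ if $c_0$ is small. With $\Pi_0$ the point mass at zero, define
$$\Pi=(1-\delta V)\Pi_0+\delta\bar\nu,\qquad\tilde\Pi=\Pi-\delta\nu .$$
Both are probability laws on $[-K\rho,K\rho]^L$ with mean zero, and both dominate $\Pi_0/2$.

\emph{Step 3: the Hellinger distance.} Let $f_y(t,j\mid x)=x_jh_j(t;\xi_y)e^{-x\cdot H(t;\xi_y)}$ be the sub-density given the frailty vector $x$, and let $f_*=f_0(\cdot\mid\mathbf 1)=h_je^{-|H|}$. We compare
$$f=\int f_\delta(\cdot\mid\mathbf 1+u)\,\Pi(du)\qquad\text{and}\qquad\tilde f=\int f_0(\cdot\mid\mathbf 1+u)\,\tilde\Pi(du)\ge f_*/2 .$$
Direct calculation gives
$$\partial_yf_y(t,j\mid\mathbf 1)\big|_{y=0}=f_*\,(1_{\{j=1\}}\psi-\dot H_1),\qquad\int f_0(t,j\mid\mathbf 1+u)\,\nu(du)=f_*\,(q-\partial_jq)(H(t)).$$
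The sum of these two expressions is $f_*\zeta_j$, where, with $p$ and $w$ evaluated at $H(t)$,
$$\zeta_j=\eta_0-\eta_j+(w-1)(p-\partial_jp)-p\,\partial_jw .$$
For $t\le\tau$ we have $|H(t)|\lesssim1$ and $K\lesssim1$, so $|w-1|+|\nabla w|\lesssim\rho$. Step 1 also gives $|p|\lesssim1$ and $\int_0^\tau(\partial_jp)^2h_j\lesssim1$. Together with (\ref{eta}), these bounds yield
$$\sum_j\int_0^\tau\zeta_j^2f_*\,dt\lesssim e^{-2c_1M}.$$

For $t\le\tau$, $0\le y\le\delta$ and $\|x-\mathbf 1\|\le K\rho$, we have $t^y\le C$ and $\big|x\cdot H(t;\xi_y)-|H(t)|\big|\le1$. So $f_y(\cdot\mid x)\le Cf_*$, and differentiation gives $|\partial_y^if_y(\cdot\mid x)|\lesssim(1+\log^2t)f_*$ for $i=1,2$. The law $\Pi$ puts mass at most $\delta V$ away from zero. Taylor's formula therefore gives
$$|f-\tilde f-\delta f_*\zeta_j|\lesssim\delta^2(1+V)(1+\log^2t)f_*\qquad(t\le\tau).$$
The function $(1+\log^2t)^2f_*$ has bounded integral. Under both laws the failure time exceeds $\tau$ with probability at most $e^{-c\log^2n}\le n^{-2}$. Using $(\sqrt f-\sqrt{\tilde f})^2\le2(f-\tilde f)^2/f_*$ on $t\le\tau$, we conclude that
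\begin{equation}\label{hel}
\sum_j\int_0^\infty\Big(\sqrt f-\sqrt{\tilde f}\Big)^2dt\lesssim\delta^2e^{-2c_1M}+\delta^4(1+V)^2+n^{-2}\le Cn^{-1}e^{-c_1M}.
\end{equation}
For large $n$ the left side is thus at most $1/(4n)$.

\emph{Step 4: pairs.} Suppose that the individual is the first; the other case is symmetric. Draw $\epsilon\sim G_0$, and apply Steps 1--3 with the scales $\alpha_j\epsilon^{(1)}_j$. These lie in a fixed compact set, and $\Pi,\tilde\Pi$ depend continuously on them. Given $\epsilon$, draw $u$ from $\Pi$ or from $\tilde\Pi$, replace each $\epsilon^{(1)}_j$ by $\epsilon^{(1)}_j(1+u_j)$, and keep $\epsilon^{(2)}$. Call the resulting laws $G$ and $\tilde G$. Since $\E(u\mid\epsilon)=0$ and $K\rho\le b$, both belong to $\mathcal B(G_0,b)$.

Given $\epsilon$, the second individual is independent of the first and has the same law in both models. The squared Hellinger distance is jointly convex, so by (\ref{hel}) it is at most $1/(4n)$ for one pair. It is then at most $1/4$ for $n$ pairs, and its square root bounds the total variation distance.
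\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{global} and \ref{local}]
The values of $\theta$ at $\xi$ and $\xi_\delta$ differ by at least $c\delta$. By Proposition \ref{two} and Le Cam's two-point bound (Tsybakov, 2009, Chapter 2),
\begin{equation}\label{lecam}
R_n(\theta;\Xi',\G)\ge c\,n^{-1/2}\exp(c_1N^{r-1}/2)
\end{equation}
whenever the proposition applies and $\xi,\xi_\delta\in\Xi'$.

For Theorem \ref{global} take $r=L$. For any $N$, the set of $\gamma\in[\glo,\ghi]^L$ violating (\ref{dio}) has Lebesgue measure at most
$$\sum_{0<\|m\|\le N}\frac{C\kappa N^{1-L}}{\|m\|}\le C\kappa ,$$
because $L\ge2$. Fix $\kappa$ small. Then, for every $N$, some $\xi$ in the concentric box with half the side lengths of $\Xi$ satisfies (\ref{dio}). Apply (\ref{lecam}) with $N=\lfloor(c_0\kappa\log n)^{1/L}\rfloor$.

For Theorem \ref{local}(i) take $\xi=\xi_0$ and fix $\varepsilon>0$. We may assume $c_\varepsilon\le1$, and then (\ref{dio}) holds with $\kappa=c_\varepsilon N^{-\varepsilon}$. Take $N=\lfloor(c_0c_\varepsilon\log n)^{1/(r+\varepsilon)}\rfloor$. Since $\delta=o(n^{-1/3})$, we have $\xi_\delta\in\Xi_n$. By (\ref{lecam}), $\log(\sqrt n\,R_n)$ is at least a positive multiple of $(\log n)^{(r-1)/(r+\varepsilon)}$. As $\varepsilon$ is arbitrary, the proof is complete.
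\end{proof}

\section{Concluding Remarks}

Cause-specific frailties are used for clustered competing risks by, among others, Gorfine and Hsu (2011) and Ghosh, Dewanji and Das (2024a). Heckman and Honor\'e (1989) and Abbring and van den Berg (2003) prove identifiability of related models from covariates or repeated spells. The rate results of Honor\'e (1990) and Ishwaran (1996a,b, 1999) concern a scalar mixing variable. We know of no earlier lower bound for the baseline parameters that grows with the number of causes.

The four frailty types, which behave alike for identification of the baseline, differ for its estimation. With bounded frailties, only the correlated cause-specific model forces a loss on the shapes that exceeds every power of $\log n$. The hazard class of Ghosh, Dewanji and Das (2024b) contains the Weibull family, so no quantitative version of their Theorem 5.1 for that whole class can improve on the lower bound in Theorem \ref{global}. The lower bounds also hold under independent censoring and independent current status monitoring, since neither increases total variation distance.

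We have not found the sharp constant in the exponent of Theorem \ref{global}, and the constants in the proofs are not meant for numerical use. We have also not determined the rates for Gamma and log-logistic baselines, or for the scale parameters in the shared cause-specific model.

\section{References}
Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society B, 65(3), 701--710.\\
Borwein, P., and Erd\'elyi, T. (1995). Polynomials and Polynomial Inequalities. Springer.\\
Cassels, J. W. S. (1957). An Introduction to Diophantine Approximation. Cambridge University Press.\\
Ghosh, B., Dewanji, A., and Das, S. (2024a). Parametric analysis of bivariate current status data with competing risks using frailty model. arXiv:2405.05773.\\
Ghosh, B., Dewanji, A., and Das, S. (2024b). Model identifiability for bivariate failure time data with competing risks: parametric cause-specific hazards and non-parametric frailty. arXiv preprint, July 2024.\\
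Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. Biometrics, 67(2), 415--426.\\
Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. Review of Economic Studies, 61(4), 607--629.\\
Heckman, J., and Honor\'e, B. E. (1989). The identifiability of the competing risks model. Biometrika, 76(2), 325--330.\\
Heckman, J., and Singer, B. (1984). The identifiability of the proportional hazard model. Review of Economic Studies, 51(2), 231--241.\\
Honor\'e, B. E. (1990). Simple estimation of a duration model with unobserved heterogeneity. Econometrica, 58(2), 453--473.\\
Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. Review of Economic Studies, 60(1), 241--246.\\
Ishwaran, H. (1996a). Identifiability and rates of estimation for scale parameters in location mixture models. Annals of Statistics, 24(4), 1560--1571.\\
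Ishwaran, H. (1996b). Uniform rates of estimation in the semiparametric Weibull mixture model. Annals of Statistics, 24(4), 1572--1585.\\
Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. Annals of Statistics, 27(1), 159--177.\\
Ransford, T. (1995). Potential Theory in the Complex Plane. Cambridge University Press.\\
Schmidt, W. M. (1970). Simultaneous approximation to algebraic numbers by rationals. Acta Mathematica, 125, 189--201.\\
Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. Springer.\\
van der Vaart, A. W., and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. Springer.
\end{document}
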